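# Sharp Bias and Variance Bounds for GCN Convolutions in Regression Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Schmidt-Hieber, Donnat and Klopp bounded the denoising risk of a linear Graph Convolutional Network (GCN) by a variance term and the square of a bias term that grows linearly in the depth $L$. We replace their bias term by a sharp one. For the GraphSAGE convolution, the worst-case bias has order $\sqrt{L\min(L,1+\kappa)}$, where $e^\kappa$ is the ratio of the arithmetic to the geometric mean of the degrees, and we determine its exact leading term as $L$ and $\kappa$ grow. We also bound the variance through the degree sequence alone. The two results give the worst-case convergence rates, with matching lower bounds. If the signal changes by at most $\Delta$ along each edge and the degrees have a bounded $q$-th moment, the original GCN convolution attains the minimax rate $\Delta^{2/3}$ for every $q\ge1$. GraphSAGE attains it for $q\ge 2$. For $q<2$, its rate is $\Delta^{2(q-1)/(q+1)}$, even with the best depth and weight.

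## 1 INTRODUCTION

Graph Convolutional Networks estimate a signal on a graph by repeated averaging over neighbors (Kipf and Welling, 2017; Hamilton et al., 2017). A user has to decide how often to average and how to normalize the averages. Chen et al. (2025) described the first choice as a bias-variance trade-off. Their main theorem charges each layer the largest bias it could cause. It leaves open whether these charges really accumulate, which convergence rates result, and whether the normalization affects the rate. This paper answers these three questions.

**Statistical Setting.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $\mathcal V=\{1,\dots,n\}$. We observe
$$\mathbf Y=\mathbf f^*+\boldsymbol\varepsilon\in\mathbb R^n,\qquad \mathbb E[\boldsymbol\varepsilon]=0,\qquad \mathbb E[\boldsymbol\varepsilon\boldsymbol\varepsilon^\top]=I_n .$$
The task is to estimate $\mathbf f^*$, which varies little along edges, in mean squared error.

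**Contributions.**

- We prove a risk bound whose bias term grows like $\sqrt L$ and never exceeds that of Chen et al. (2025). For GraphSAGE, unequal degrees enter only through a relative entropy (Theorem 1).
- We show that the new bias terms are optimal, including their leading constants (Theorem 2).
- We bound the variance on every connected graph (Theorem 3). The proof also sharpens known bounds on average return probabilities of random walks on irregular graphs.
- We determine the worst-case rates of both convolutions and find a transition for GraphSAGE at the second moment of the degrees (Theorem 4). For Gaussian noise and signals that are not too small, the upper bounds extend to the trained weight (Proposition 2).

## 2 RELATED WORK

*Statistical theory for graph smoothing.* The closest work is Chen et al. (2025), whose bound is recalled in Section 3. The sequel by Chen et al. (2026) treats a different model, with random node features and a nonlinear readout. Keriven (2022) shows that a finite, positive depth is optimal in certain latent space random graphs. Minimax rates for Laplacian methods are known on grids (Sadhanala et al., 2016) and under assumptions on the eigenvalues (Kirichenko and van Zanten, 2018).

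*Displacement of random walks* controls the bias. Write $\bar w$ and $w_{\min}$ for the average and the smallest degree, counting self-loops. The Markov type inequality of Ball (1992) concerns stationary walks, whereas the mean squared error gives all nodes equal weight. After a change of measure, it bounds the GraphSAGE bias by $\Delta\sqrt{L\bar w/w_{\min}}$. The Varopoulos–Carne inequality (Carne, 1985) gives the order $\Delta\sqrt{L\log n}$. Our bound improves on both, since $\kappa\le\log(\bar w/w_{\min})\le\log n$.

Our proof combines two existing ideas. One is the forward-backward martingale decomposition (Lyons and Zheng, 1988; Naor et al., 2006). The other is that entropy dissipation, which can be expressed through time reversal (Karatzas et al., 2020), limits the speed of a chain (Shiraishi et al., 2018; Hamazaki, 2022). The function $2s\operatorname{artanh}s$ used below appears in the sharp inequality of Gouëzel et al. (2015) between asymptotic drift and entropy on groups. We need a finite-time, mean-square inequality on an arbitrary graph.

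*Return probabilities* control the variance. For the lazy walk on a connected graph, Lyons and Oveis Gharan (2017) bound the average return probability at time $t$ by $1/n+13t^{-1/3}$. Averaging the node-wise bound of Oliveira and Peres (2018) gives $1/n+O((\bar w/w_{\min})t^{-1/2})$. For the walk underlying GCNs, we replace the factor $\bar w/w_{\min}$ by a quantity no larger than its square root. The proof uses the resistance method of Coppersmith et al. (1996).

**Notation.** Let $A$ be the adjacency matrix, $d_i$ the degree of node $i$, $w_i=d_i+1$ and $\tilde D=\operatorname{diag}(w_i)$. The set $\mathcal N^1(i)$ consists of $i$ and its neighbors. For $g\in\mathbb R^n$, with entries written $g_i$ or $g(i)$, put
$$\|g\|_n^2=\frac1n\sum_i g_i^2,\qquad \|g\|_w^2=\sum_i w_ig_i^2,\qquad Q(g)=\sum_{\{i,j\}\in\mathcal E}(g_i-g_j)^2 .$$
We write $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{KL}$ for the Kullback–Leibler divergence.

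## 3 GRAPH CONVOLUTIONAL NETWORKS

The GraphSAGE convolution and the original GCN convolution are, respectively,
$$S=\tilde D^{-1}(A+I_n),\qquad T=\tilde D^{1/2}S\tilde D^{-1/2}.$$
For $P\in\{S,T\}$, the linear GCN with depth $L$ and weight $W\in\mathbb R$ returns $WP^L\mathbf Y$. Its risk is
$$R_P(L,W):=\mathbb E\|WP^L\mathbf Y-\mathbf f^*\|_n^2=\|WP^L\mathbf f^*-\mathbf f^*\|_n^2+W^2\frac{\|P^L\|_F^2}{n}.\tag{1}$$

**The Known Bound.** Under an edge-wise smoothness condition with parameter $\Delta$, Theorem 1 of Chen et al. (2025) states that
$$R_P(L,W)\le\Big(|W|\,\beta_P\,\Delta+|1-W|\,\|\mathbf f^*\|_n\Big)^2+\underbrace{W^2\frac{\|P^L\|_F^2}{n}}_{\text{variance}}\tag{2}$$
with $\beta_S=L$ and $\beta_T=L\sqrt{2|\mathcal E|/n+1}$. The variance term is exact, so for $W=1$ any loss lies in $\beta_P$.

## 4 SHARP RESULTS FOR DEEP LINEAR GCNS

Each convolution has its own notion of smoothness.

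**Assumption 1.** *For some $\Delta>0$ and all $\{i,j\}\in\mathcal E$,*
$$|f_i^*-f_j^*|\le\Delta\quad\text{if }P=S,\qquad\qquad\Big|\frac{f_i^*}{\sqrt{w_i}}-\frac{f_j^*}{\sqrt{w_j}}\Big|\le\Delta\quad\text{if }P=T.$$

This is the condition used in the proof of Chen et al. (2025). Their printed condition for $T$ multiplies by $\sqrt{w_i}$ instead of dividing, and needs this correction. Indeed, on a connected irregular graph, $f_i^*=c/\sqrt{w_i}$ satisfies the printed condition for every $\Delta$. The only fixed vectors of $T^L$ are the multiples of $(\sqrt{w_i})_i$, so $R_T(L,1)\to\infty$ as $c\to\infty$.

Let $(X_t)$ be the Markov chain with transition matrix $S$, started at a uniformly chosen node, and let $\mu_t$ be the law of $X_t$. The chain is reversible with respect to $\nu_i=w_i/(n\bar w)$. Define
$$\kappa:=\mathrm{KL}(\mu_0\|\nu)=\log\frac{\bar w}{(w_1\cdots w_n)^{1/n}},\qquad \kappa_L:=\kappa-\mathrm{KL}(\mu_L\|\nu)\in[0,\kappa].$$
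Let $\theta:[0,\infty)\to[0,1)$ be the inverse of $\phi(s)=s\log\frac{1+s}{1-s}$, and let $\gamma=\max_{x>0}(1-e^{-x})^2/x\approx0.407$.

**Theorem 1.** *Under Assumption 1, for every graph, every $L\ge1$ and every $W\in\mathbb R$, inequality (2) holds with*
$$\beta_S=\min\Big\{L,\ \ \frac{1+\sqrt L}{2}+\sqrt{\frac{L\kappa_L}{2}},\ \ L\,\theta\Big(\frac{\kappa_L}{L}\Big)+3\sqrt L\Big\},$$
$$\beta_T=\sqrt{\max\{2,\gamma L+1\}\,\frac{|\mathcal E|}{n}}.$$

The bound for $T$ is a spectral filter calculation of the kind familiar from early stopping (Yao et al., 2007). The main content is the bound for $S$, which is not symmetric. Expanding the definition gives
$$\kappa_L=\mathbb E\log\frac{w_{X_L}}{w_{X_0}}-\mathrm{KL}(\mu_L\|\mu_0).$$
Thus the bias can exceed the order $\sqrt L\Delta$ only if the walk reaches much higher degrees within $L$ steps. A bias of order $L\Delta$ requires an average degree exponential in $L$.

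The next result shows that these bounds are attained. Let $\beta^*(L,k)$ be the supremum of $\|S^Lf-f\|_n$ over all connected graphs with $\kappa\le k$ and all $f$ that change by at most one along each edge.

**Theorem 2.** *For all $L\ge1$ and $k\ge0$,*
$$\big|\beta^*(L,k)-L\,\theta(k/L)\big|\le4\sqrt L\qquad\text{and}\qquad\beta^*(L,k)\ge0.43\sqrt L .$$
*The same holds if the constraint $\kappa\le k$ is replaced by $\kappa_L\le k$. Moreover, for each $L$ there are a graph and a signal satisfying Assumption 1 for $T$ such that $\|T^L\mathbf f^*-\mathbf f^*\|_n/(\beta_T\Delta)\to1$ as $L\to\infty$.*

Since $\theta(x)\asymp\min(1,\sqrt x)$, it follows that
$$\beta^*(L,k)\asymp\sqrt{L\min(L,1+k)}$$
with absolute constants. Also, $\beta^*(L,k)\sim L\theta(k/L)$ as $\min(L,k)\to\infty$.

### 4.1 Bounds for the Variance via the Degree Sequence

To obtain rates, we need the decay of the variance in $L$. Put
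$$\chi=\Big(\frac1n\sum_iw_i\Big)\Big(\frac1n\sum_i\frac1{w_i}\Big)\le\frac{\bar w}{w_{\min}},\qquad r_j=\frac{w_j}{w_{\min}}.$$

**Theorem 3.** *For every connected graph and every $L\ge1$,*
$$\frac{\|T^L\|_F^2}{n}\le\frac2n+8\sqrt{\frac\chi L}$$
*and*
$$\frac{\|T^L\|_F^2}{n}\le\frac{\|S^L\|_F^2}{n}\le\frac1n\sum_{j=1}^nr_j\min\Big\{1,\ r_j\Big(\frac8n+\frac{12}{\sqrt L}\Big)\Big\}.$$

In particular, $T$ never has a larger variance than $S$, in line with the simulations of Chen et al. (2025). The first bound improves on the order $L^{-1/3}$ when $\chi\ll L^{1/3}$, and it is optimal throughout this range.

**Proposition 1.** *For all integers $L\geq 1$ and $1\le m\le L^{1/3}$, there are arbitrarily large connected graphs with $\chi\le2m$ and $\|T^L\|_F^2/n\ge\frac1{64}\sqrt{m/L}$.*

### 4.2 Convergence Rates and the Trained Weight

For $q\ge1$ and $M\ge4$, let $\mathbb G(q,M)$ be the class of connected graphs with $\frac1n\sum_iw_i^q\le M^q$.

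**Theorem 4.** *Let $0<\Delta\le1$. Put $\alpha=1/2$ if $P=T$, and $\alpha=(\min(q,2)-1)/2$ if $P=S$. There are a constant $C=C(M)$ and an absolute constant $c>0$ with the following properties.*

*(i) For every graph in $\mathbb G(q,M)$ and every signal satisfying Assumption 1, the depth $L=\lceil\Delta^{-2/(1+\alpha)}\rceil$ gives*
$$R_P(L,1)\le C\big(\Delta^{2\alpha/(1+\alpha)}+n^{-2\alpha}\big).$$

*(ii) There are arbitrarily large graphs in $\mathbb G(q,M)$, with signals satisfying Assumption 1, for which*
$$\inf_{L\ge0,\,W\in\mathbb R}R_P(L,W)\ge c\,\Delta^{2\alpha/(1+\alpha)}.$$

*(iii) For Gaussian noise, there are arbitrarily long cycles on which every estimator has maximal risk at least $c\,\Delta^{2/3}$ under Assumption 1.*

Part (iii) is the classical lower bound for Lipschitz regression, included for comparison. For large graphs, the worst-case rates are as follows.

| Convolution | Degree moment | Depth | Risk |
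|---|---|---|---|
| $T$ | $q\ge1$ | $\Delta^{-4/3}$ | $\Delta^{2/3}$ |
| $S$ | $q\ge2$ | $\Delta^{-4/3}$ | $\Delta^{2/3}$ |
| $S$ | $1\le q<2$ | $\Delta^{-4/(q+1)}$ | $\Delta^{2(q-1)/(q+1)}$ |

The slow rate in the last row is caused by the operator. On the same signal class, averaging over balls of radius $L$ has risk at most $L^2\Delta^2+1/\min(L+1,n)$ by Theorem 2 of Chen et al. (2025), and so attains $\Delta^{2/3}$.

Finally, consider the trained estimator $\hat{\mathbf f}_L=\widehat WP^L\mathbf Y$, where $\widehat W$ minimizes $\|\mathbf Y-WP^L\mathbf Y\|_2$. It is not covered by (2), since $\widehat W$ is random.

**Proposition 2.** *If $\boldsymbol\varepsilon\sim N(0,I_n)$ and $\mathbf f^*\ne0$, then*
$$\mathbb E\|\hat{\mathbf f}_L-\mathbf f^*\|_n^2\le\Big(1+\frac{2+4/n}{\|\mathbf f^*\|_n^2}\Big)\inf_WR_P(L,W)+\frac2n .$$

Hence the trained estimator has the rates of Theorem 4(i) whenever $\|\mathbf f^*\|_n$ is bounded away from zero.

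## 5 EXAMPLES

**Example 1: On sparse graphs, the bias is at most of order $\sqrt L$.** Regular graphs have $\beta_S\le(1+\sqrt L)/2$. A graph without isolated nodes and with average degree at most $20$ has $\kappa\le\log10.5$. Thus $\beta_S\le0.5+1.6\sqrt L$, whatever its maximal degree.

**Example 2: The improvement changes the rate.** On long cycles, the variance has order $L^{-1/2}$. With $W=1$, the earlier value $\beta_S=L$ yields at best $\Delta^{2/5}$, whereas Theorem 4 gives $\Delta^{2/3}$. For $\Delta=1/n$, this improves $n^{-2/5}$ to the classical rate $n^{-2/3}$.

**Example 3: A hub harms GraphSAGE through the variance.** On a star, $\kappa\le\log1.5$, so the bias bound is small. However, the center has stationary mass above $1/3$. As $L\to\infty$, the variance of $S^L\mathbf Y$ tends to $\sum_j\nu_j^2>1/9$, while that of $T^L\mathbf Y$ tends to $1/n$.

## 6 CONCLUSION

The worst-case bias of a linear GCN grows like the square root of its depth. For GraphSAGE, unequal degrees cost only a logarithm in the squared bias, but their effect on the variance changes the rate when the second moment is unbounded. Our optimality statements concern the worst case over classes of graphs, and particular graphs can allow faster rates. Nonlinear activations and a data-driven choice of the depth are not treated here.

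## A PROOFS OF MAIN THEOREMS

Throughout, we use that $S$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, has spectrum in $[-1,1]$, and satisfies $\langle g,(I_n-S)g\rangle_w=Q(g)$.

### A.1 Proof of Theorem 1

By (1) and the triangle inequality, it suffices to show that $\|P^Lf-f\|_n\le\beta_P$ for $f=\mathbf f^*/\Delta$.

We begin with $P=S$ and write $b=S^Lf-f$. Since $b(X_0)=\mathbb E[f(X_L)-f(X_0)\mid X_0]$, we have $\|b\|_n\le L$.

*Step 1: time reversal.* Because of the self-loops, every $\mu_t$ is positive. Given $X_t=y$ and all later positions, $X_{t-1}$ has the law
$$\bar S_t(y,x)=\frac{\mu_{t-1}(x)S_{xy}}{\mu_t(y)},\qquad x\in\mathcal N^1(y).$$
By reversibility,
$$\frac{\bar S_t(y,x)}{S_{yx}}=\frac{\mu_{t-1}(x)/\nu_x}{\mu_t(y)/\nu_y}.$$
Hence $K_t:=\mathrm{KL}\big(\bar S_t(X_t,\cdot)\,\|\,S(X_t,\cdot)\big)\ge0$ has expectation $\mathrm{KL}(\mu_{t-1}\|\nu)-\mathrm{KL}(\mu_t\|\nu)$. Summing over $t$ shows that
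$$K:=\sum_{t=1}^{L-1}K_t\quad\text{satisfies}\quad\mathbb E K\le\kappa_L.\tag{A.1}$$

*Step 2: two martingales.* Define the forward and backward drifts
$$g(y)=\sum_xS_{yx}(f_x-f_y),\qquad h_t(y)=\sum_x\bar S_t(y,x)(f_x-f_y),$$
which lie in $[-1,1]$. Put $F=\sum_{t=1}^{L-1}g(X_t)$, $B=\sum_{t=1}^{L-1}h_t(X_t)$, and
$$M_+=g(X_0)+\sum_{t=1}^{L-1}\big[f(X_t)-f(X_{t-1})-g(X_{t-1})\big],$$
$$M_-=-g(X_{L-1})+\sum_{t=1}^{L-1}\big[f(X_{t-1})-f(X_t)-h_t(X_t)\big].$$
The $t$-th bracket in $M_+$ is centered given $X_0,\dots,X_{t-1}$. The $t$-th bracket in $M_-$ is centered given $X_t,\dots,X_{L-1}$. Thus each of $M_\pm$ is a sum of $L$ orthogonal terms with second moments at most one. We obtain $\mathbb EM_\pm^2\le L$ and $\mathbb E[M_+\mid X_0]=g(X_0)$.

The variable $V=f(X_{L-1})+g(X_{L-1})-f(X_0)$ satisfies $\mathbb E[V\mid X_0]=b(X_0)$, because $f+g=Sf$. Telescoping gives
$$V=F+M_+=-B-M_-.\tag{A.2}$$

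*Step 3: the second bound.* Adding the two expressions in (A.2),
$$2b(X_0)=g(X_0)+\mathbb E[F-B-M_-\mid X_0].$$
Pinsker's inequality gives $|g(X_t)-h_t(X_t)|\le\sqrt{2K_t}$, so $(F-B)^2\le2LK$ by Cauchy–Schwarz. Since $X_0$ is uniform, taking $L^2$ norms and using (A.1) yields
$$2\|b\|_n\le1+\sqrt{2L\kappa_L}+\sqrt L .$$

*Step 4: the third bound.* Let $\mathrm{kl}(a,a')$ be the divergence between the laws on $\{-1,1\}$ with means $a$ and $a'$. Given $X_t=y$, map $x\in\mathcal N^1(y)$ to a random sign with mean $f_x-f_y$. The data processing inequality gives $K_t\ge\mathrm{kl}(h_t(X_t),g(X_t))$. By joint convexity and $\mathrm{kl}(0,0)=0$,
$$K\ge L\,\mathrm{kl}(B/L,F/L).$$

Set $m=\min(|F|,|B|)$ if $FB<0$, and $m=0$ otherwise. The function $\mathrm{kl}$ decreases when either argument moves toward the other, and $\mathrm{kl}(s,-s)=\mathrm{kl}(-s,s)=\phi(s)$. Hence $K\ge L\phi(m/L)$. The function $\phi(\sqrt x)=2\sum_{j\ge1}x^j/(2j-1)$ is convex and increasing. Jensen's inequality and (A.1) therefore give
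$$(\mathbb Em^2)^{1/2}\le L\,\theta(\kappa_L/L).$$
By the definition of $m$ and (A.2),
$$|F|\le m+|F+B|=m+|M_++M_-|.$$
As $b(X_0)=g(X_0)+\mathbb E[F\mid X_0]$, we conclude that $\|b\|_n\le1+L\theta(\kappa_L/L)+2\sqrt L$. This completes the case $P=S$.

We turn to $P=T$. Let $t\ge1$ be an integer. For $\lambda\in[-1,0]$, we have $(1-\lambda^t)^2\le(1-\lambda)^2\le2(1-\lambda)$. For $\lambda=e^{-x/t}$ with $x>0$, the inequality $1/(1-\lambda)\le1+t/x$ gives $(1-\lambda^t)^2\le(\gamma t+1)(1-\lambda)$. Expanding any $v\in\mathbb R^n$ in eigenvectors of $S$, we get
$$\|S^tv-v\|_w^2\le\max\{2,\gamma t+1\}\,Q(v)\le2t\,Q(v).\tag{A.3}$$
For $v=\tilde D^{-1/2}f$, we have $\|T^Lf-f\|_2=\|S^Lv-v\|_w$ and $Q(v)\le|\mathcal E|$. The claim follows. ∎

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1. Since $\kappa_L\le\kappa$, it is enough to prove the lower bounds under the constraint $\kappa\le k$.

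*Step 1: hypercubes.* On the hypercube $\{0,1\}^d$, we have $\kappa=0$, $S=T$ and $|\mathcal E|/n=d/2$. The function $v(x)=\sum_jx_j-d/2$ changes by one along each edge. It satisfies $\|v\|_n^2=d/4$ and $Sv=\lambda v$ with $\lambda=(d-1)/(d+1)$. For $d=L$, we have $\lambda^L\le e^{-2}$, and so
$$\beta^*(L,k)\ge\tfrac12(1-e^{-2})\sqrt L\ge0.43\sqrt L.$$
For $T$, take $\mathbf f^*=\Delta\sqrt{d+1}\,v$. Then
$$\|T^L\mathbf f^*-\mathbf f^*\|_n^2=\Delta^2\,\frac{d+1}2\,(1-\lambda^L)^2\,\frac{|\mathcal E|}n .$$
Choose $d=\lceil2L/x_*\rceil$, where $x_*$ attains the maximum defining $\gamma$. The right side is then asymptotic to $\Delta^2\gamma L|\mathcal E|/n$, as claimed.

*Step 2: a biased chain.* Put $s=\theta(k/L)$. It remains to prove $\beta^*(L,k)\ge sL-4\sqrt L$, and we may assume $sL>4\sqrt L$. Set
$$\rho=\frac{1+s}{1-s},\qquad m=\Big\lceil\frac1{\log\rho}\Big\rceil,\qquad r=\lfloor sL\rfloor-m,\qquad J=r+m-1 .$$
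Since $\log\rho\ge2s>8/\sqrt L$, we have $m\le\sqrt L$ and $r\ge sL-2\sqrt L>0$.

Let $(\xi_t)$ be the chain on $\{0,\dots,J\}$ that attempts the steps $\pm1$ with probabilities $(1\pm s)/2$ and stays in place if the step would leave the interval. Its transition matrix $U$ is reversible for $p_a\propto\rho^a$. Let $\sigma$ be $p$ conditioned on $\{0,\dots,m-1\}$. As $\rho^m\ge e$,
$$\mathrm{KL}(\sigma\|p)=\log\frac{\rho^{r+m}-1}{\rho^m-1}<(r+m)\log\rho\le sL\log\rho=k .$$

Start the chain at $a\le m-1$. Let $Z_t$ be the sum of the first $t$ attempted steps and $N_t=Z_t-st$. If $J$ is not visited by time $L$, then $\xi_L-a\ge Z_L\ge r+N_L$. Otherwise, let $\tau\le L$ be the time of the last visit. Then $\xi_L-a\ge r+Z_L-Z_\tau\ge r+N_L-N_\tau$. In both cases,
$$\xi_L-a\ge r+N_L-\max_{0\le t\le L}N_t .$$
Doob's $L^2$ inequality for the martingale $(N_t)$ yields
$$\mathbb E_a[\xi_L]-a\ge r-2\sqrt L\ge sL-4\sqrt L\qquad(a\le m-1).\tag{A.4}$$

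*Step 3: realization by a simple graph.* Fix a strictly positive probability vector $\sigma'$ so close to $\sigma$ that $\mathrm{KL}(\sigma'\|p)<k$. Split $n$ nodes into blocks $\mathcal V_0,\dots,\mathcal V_J$ with $|\mathcal V_a|/n\to\sigma'_a$. Join distinct nodes in $\mathcal V_a$ and $\mathcal V_{a'}$ independently with probability
$$\frac{\eta\,p_aU_{aa'}}{\sigma'_a\sigma'_{a'}}.$$
This is symmetric in $(a,a')$, and at most one for a small fixed $\eta>0$.

By Hoeffding's inequality and a union bound, two properties hold with probability tending to one. First, every node of $\mathcal V_a$ has $n(\eta p_aU_{aa'}/\sigma'_a+o(1))$ neighbors in $\mathcal V_{a'}$, uniformly over the nodes. Second, any two nodes in the same block have a common neighbor. Choose a sequence of such graphs. They are connected for large $n$.

For $i\in\mathcal V_a$, we have $w_i=n(\eta p_a/\sigma'_a+o(1))$. Hence $\bar w/n\to\eta$ and $\kappa\to\mathrm{KL}(\sigma'\|p)<k$. Also, $\sum_{j\in\mathcal V_{a'}}S_{ij}\to U_{aa'}$ uniformly in $i\in\mathcal V_a$. The signal $f$ equal to $a$ on $\mathcal V_a$ changes by at most one along edges. By induction on the number of steps, $(S^Lf)_i\to\mathbb E_a[\xi_L]$ uniformly on $\mathcal V_a$. Now (A.4) gives
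$$\beta^*(L,k)^2\ge(sL-4\sqrt L)^2\sum_{a<m}\sigma'_a .$$
Letting $\sigma'\to\sigma$ finishes the proof. ∎

### A.3 Proof of Theorem 3

*Step 1: reduction to the top of the spectrum.* We have $\|T^L\|_F^2=\sum_j(T^{2L})_{jj}$ and
$$\|S^L\|_F^2=\sum_{i,j}\frac{w_j}{w_i}(T^L)_{ij}^2 .$$
The symmetry of $T$ and the inequality $x+1/x\ge2$ give $\|T^L\|_F\le\|S^L\|_F$. The bound $w_j/w_i\le r_j$ gives $\|S^L\|_F^2\le\sum_jr_j(T^{2L})_{jj}$. Note also that $(T^t)_{jj}=(S^t)_{jj}\in[0,1]$ for all $t$.

Let $(\psi_a)$ be a $w$-orthonormal eigenbasis of $S$ with eigenvalues $\lambda_a$. Let $E_\delta$ be the span of the $\psi_a$ with $\lambda_a\ge1-\delta$, so that $Q(g)\le\delta\|g\|_w^2$ on $E_\delta$. Put
$$N_j(\delta)=w_j\sum_{\lambda_a\ge1-\delta}\psi_a(j)^2,\qquad\text{so that}\quad\sum_jN_j(\delta)=\dim E_\delta .$$
In the sum $(T^{2L-1})_{jj}=w_j\sum_a\lambda_a^{2L-1}\psi_a(j)^2\ge0$, the positive terms dominate the negative ones. Therefore
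$$(T^{2L})_{jj}\le2w_j\sum_{\lambda_a>0}\lambda_a^{2L-1}\psi_a(j)^2=2\,\mathbb E N_j(\zeta),$$
where $\zeta\sim\mathrm{Beta}(1,2L-1)$. Since $\mathbb E\sqrt\zeta\le(2L)^{-1/2}$, the theorem follows once we show, for $0<\delta\le1$, that
$$\dim E_\delta\le1+n\sqrt{32\chi\delta},\qquad N_j(\delta)\le r_j\Big(\frac4n+8\sqrt\delta\Big).\tag{A.5}$$

*Step 2: a spanning tree of small resistance.* Let $\Omega(i,j)=\sup_{Q(g)>0}(g_i-g_j)^2/Q(g)$ be the effective resistance. We use two standard facts (Lyons and Peres, 2016, Chapters 2 and 4). First, $\Omega$ is a metric. Second, an edge $e$ belongs to a uniformly random spanning tree with probability $\Omega(e)$. In particular, $\Omega(e)\le1$ and $\sum_e\Omega(e)=n-1$.

Put $H=\sum_i1/w_i$. We show that some spanning tree has total resistance at most $4H$. Up to the constant, this is due to Coppersmith et al. (1996).

For $e=\{i,j\}$, let $a_e=1/w_i+1/w_j$. The function $g=\mathbf 1_{\{i\}}/w_i-\mathbf 1_{\{j\}}/w_j$ satisfies
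$$g_i-g_j=a_e,\qquad Q(g)=a_e-(1/w_i-1/w_j)^2\le a_e.$$
Hence $\Omega(e)\ge a_e$. Moreover, $\sum_ea_e=n-H$ and $\sum_ea_e^2\le2\sum_id_i/w_i^2\le2H$. The expected total resistance of a uniformly random spanning tree is thus
$$\sum_e\Omega(e)^2\le\sum_ea_e^2+2\sum_e\big(\Omega(e)-a_e\big)\le2H+2(H-1)\le4H .$$

*Step 3: the first bound in (A.5).* A depth-first tour of such a tree visits all nodes and has $\Omega$-length at most $8H$. For an integer $k\ge1$, cut $[0,8H]$ into $k$ equal intervals. Group the nodes according to the interval containing the length traveled at their first visit, and mark one node in each nonempty group. Every node is then within resistance $8H/k$ of a marked node.

The functions in $E_\delta$ that vanish at all marked nodes form a space $E'$ of dimension $p\ge\dim E_\delta-k$. By connectivity, $Q$ is positive definite on $E'$. If $p\geq1$, let $g_1,\dots,g_p$ be a $Q$-orthonormal basis of $E'$. For every node $i$,
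$$\sum_{a=1}^pg_a(i)^2=\sup_{g\in E',\,Q(g)=1}g(i)^2\le\frac{8H}k .$$
Consequently,
$$p=\sum_aQ(g_a)\le\delta\sum_a\|g_a\|_w^2\le\delta\,n\bar w\,\frac{8H}k=\frac{8\delta\chi n^2}k .$$
Thus $\dim E_\delta\le k+8\delta\chi n^2/k$, and the choice $k=\lceil n\sqrt{8\chi\delta}\rceil$ gives the claim.

*Step 4: the second bound in (A.5).* This is a version of the return probability bounds of Lyons and Oveis Gharan (2017) and Oliveira and Peres (2018). We give the argument because $S$ is not lazy.

Choose $g\in E_\delta$ with $\|g\|_w=1$ maximizing $h=g_j$. Then $N_j(\delta)=w_jh^2$ and $Q(g)\le\delta$. Writing $\omega=w_{\min}$, we must show that $\omega h^2\le4/n+8\sqrt\delta$.

If $g\ge h/2$ everywhere, then $1\ge n\omega h^2/4$ and we are done. Otherwise, take a shortest path $j=x_0,\dots,x_\ell$ from $j$ to the set $\{g<h/2\}$. Cauchy–Schwarz along this path gives $\delta\ge h^2/(4\ell)$. There are three cases.

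- Suppose $\ell\ge2$. The sets $\mathcal N^1(x_{3a})$ with $0\le 3a\le\ell-2$ are disjoint and lie in $\{g\ge h/2\}$. There are $\lfloor(\ell+1)/3\rfloor\ge\ell/4$ of them, each with at least $\omega$ nodes. Hence $1\ge\omega^2\ell h^2/16\ge\omega^2h^4/(64\delta)$.
- Suppose $\ell=1$ and $g\ge h/2$ on at least half of $\mathcal N^1(j)$. Then $1\ge\omega^2h^2/8\ge\omega^2h^4/(32\delta)$.
- Suppose $\ell=1$ and $g<h/2$ on at least half of $\mathcal N^1(j)$. Then $\sqrt\delta\ge\delta\ge Q(g)\ge\omega h^2/8$.

In each case, $\omega h^2\le8\sqrt\delta$. ∎

### A.4 Proof of Theorem 4

*Part (i).* On $\mathbb G(q,M)$, we have $\kappa\le\log M$, $|\mathcal E|/n\le M$, $\chi\le M$ and $r_j\le w_j$. For $P=S$, we also use $\min(1,x)\le x^{2\alpha}$ and $\frac1n\sum_jw_j^{1+2\alpha}\le M^2$. Theorems 1 and 3 then give
$$R_P(L,1)\le C'(M)\big(L\Delta^2+L^{-\alpha}+n^{-2\alpha}\big).$$
Inserting the stated depth proves (i).

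*Part (ii).* Let $\ell=2\lceil\Delta^{-1/(1+\alpha)}\rceil$. Both $\Delta^2\ell^2$ and $\ell^{-2\alpha}$ are within absolute constants of $\Delta^{2\alpha/(1+\alpha)}$.

If $\alpha=1/2$, take the cycle $\mathbb Z/N\mathbb Z$ with $N$ a multiple of $2\ell$. On this graph, $S=T$.

If $\alpha<1/2$, then $P=S$ and $q=1+2\alpha$. Put $m=6\ell$ and let $J$ be the smallest multiple of $2\ell$ with $J\ge(m+3)^q$. Then $m\le J\le128\,\ell^q$. Take a cycle whose length $N$ is a multiple of $J$. Call the multiples of $J$ on this cycle hubs, and attach $m$ leaves to each hub. The leaves make up a fraction at least $m/(2J)\ge\frac3{128}\ell^{-2\alpha}$ of all nodes.

Both graphs satisfy $n\le2N$ and $\frac1n\sum_iw_i^q\le3^q+1\le M^q$.

Define $v(x)=(\Delta\ell/\pi)\sin(\pi x/\ell)$ on the cycle and $v=0$ on the leaves. The function $v$ vanishes at each hub and takes opposite values at its two neighbors on the cycle. Hence $Sv=\lambda v$ with
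$$\lambda=1-\frac43\sin^2\frac\pi{2\ell}\in\Big[\frac13,\ 1-\frac4{3\ell^2}\Big].$$
Furthermore, $\sum_iv_i=0$ and $\|v\|_n^2\ge\Delta^2\ell^2/(4\pi^2)$. The signal $\mathbf f^*=\mathbf 1+v$ satisfies Assumption 1, and by (1),
$$R_P(L,W)=(W-1)^2+(W\lambda^L-1)^2\|v\|_n^2+W^2\frac{\|S^L\|_F^2}n .$$

If $|W-1|\ge1/2$, the first term is at least $1/4$. So let $1/2<W<3/2$. If $L\ge3\ell^2/4$, then $W\lambda^L\le3/(2e)<1$, and the second term is at least a constant times $\Delta^2\ell^2$. If $L=0$, the third term is at least $1/4$. It remains to show that $\|S^L\|_F^2/n$ is at least a constant times $\ell^{-2\alpha}$ for $1\le L\le3\ell^2/4$.

On the plain cycle, the sum of $L$ steps has variance $2L/3\le\ell^2/2$. By Chebyshev's inequality, each row of $S^L$ puts mass at least $1/2$ on fewer than $2\ell$ nodes. Its squared norm is therefore at least $1/(8\ell)$, as required.

On the graph with leaves, fix a hub $z$ and one of its leaves $i$. We refer to $z$ and its leaves as the star. Let $g$ equal $1$ on the star, $(1-\operatorname{dist}(x,z)/\ell)_+$ at each node $x$ of the cycle, and $0$ on all other leaves. Then $Q(g)=2/\ell$. By symmetry among the $m$ leaves and (A.3),
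$$2m\big(1-(S^tg)_i\big)^2\le\|S^tg-g\|_w^2\le\frac{4t}\ell .$$
Thus $(S^tg)_i\ge1/2$ for $0\le t\le3\ell^2/4$.

For a cycle node $x$ that is not a hub, reversibility and the same symmetry give $(S^t)_{ix}=\frac32(S^t)_{xi}\le\frac3{2m}$. The values of $g$ on the cycle sum to $\ell$, so these nodes contribute at most $3\ell/(2m)=1/4$ to $(S^tg)_i$. Hence the walk from $i$ is in the star at time $t$ with probability at least $1/4$.

From any node of the star, the next position is a leaf of $z$ with probability at least $1/2$. From such a leaf, the walk moves to $z$ with probability $1/2$. It follows that $(S^{t+2})_{iz}\ge1/16$. Together with $S_{iz}=1/2$, this shows that for $1\le L\le3\ell^2/4$, the row of $S^L$ at every leaf has squared norm at least $1/256$. Multiplying by the fraction of leaves proves (ii).

*Part (iii).* Take the plain cycle above, with $\ell=2\lceil\Delta^{-2/3}\rceil$. Consider the $n/(2\ell)$ functions $x\mapsto\Delta(\ell-\operatorname{dist}(x,2\ell a))_+$. They have disjoint supports and squared Euclidean norms at least $\frac23\Delta^2\ell^3\ge1$. Rescale them to unit norm and add them with independent uniform signs. Every resulting signal satisfies Assumption 1. By orthonormality, the Bayes risk under this prior is $c_0/(2\ell)$, where $c_0>0$ is the Bayes risk for estimating one uniform sign in $N(0,1)$ noise. ∎

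## B PROOFS OF PROPOSITIONS

### B.1 Proof of Proposition 1

Let $\ell$ be the smallest multiple of $m$ with $\ell\ge\sqrt{6L/m}$. Since $m^3\le L$, we have $\ell\le4\sqrt{L/m}$. Take a cycle whose length $N$ is a multiple of $2\ell$. At each multiple of $m$, add $m$ new nodes that form a clique together with that cycle node. Then $n=2N$ and $\chi\le(m+3)/2\le2m$.

Consider the $n/(4\ell)$ functions $g_a(x)=(\ell-\operatorname{dist}(x,2\ell a))_+$ on the cycle, extended to be constant on each clique. Their supports are disjoint and not joined by edges, so they are orthogonal for both $Q$ and $\langle\cdot,\cdot\rangle_w$. Moreover,
$$Q(g_a)=2\ell,\qquad\|g_a\|_w^2\ge m^2\sum_{|j|<\ell/m}(\ell-|j|m)^2\ge\tfrac23m\ell^3 .$$
The ratio of these quantities is at most $3/(m\ell^2)\le1/(2L)$. By the Courant–Fischer theorem, at least $n/(4\ell)$ eigenvalues of $T$ are at least $1-1/(2L)$. Since $(1-1/(2L))^{2L}\ge1/4$,
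$$\frac{\|T^L\|_F^2}n\ge\frac1{16\ell}\ge\frac1{64}\sqrt{\frac mL}.\qquad∎$$

### B.2 Proof of Proposition 2

Almost surely, $P^L\mathbf Y\ne0$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto the lines spanned by $P^L\mathbf Y$ and $\mathbf f^*$, and put $Z=\|(I_n-\Pi)\mathbf f^*\|_2$. Since $\hat{\mathbf f}_L=\Pi\mathbf Y$,
$$\|\hat{\mathbf f}_L-\mathbf f^*\|_2^2=Z^2+\|\Pi\boldsymbol\varepsilon\|_2^2 .$$
The operator norm of $\Pi-\Pi_0$ is the sine of the angle between the two lines, which equals $Z/\|\mathbf f^*\|_2$. Thus
$$\|\Pi\boldsymbol\varepsilon\|_2^2\le2\|\Pi_0\boldsymbol\varepsilon\|_2^2+\frac{2\|\boldsymbol\varepsilon\|_2^2\,Z^2}{\|\mathbf f^*\|_2^2}.$$

Fix $W$ and write $b=WP^L\mathbf f^*-\mathbf f^*$. Then $Z\le\|b+WP^L\boldsymbol\varepsilon\|_2$, so $\mathbb EZ^2\le nR_P(L,W)$. The Gaussian moment formulas give
$$\mathbb E\big[\|\boldsymbol\varepsilon\|_2^2Z^2\big]\le n\|b\|_2^2+(n+2)W^2\|P^L\|_F^2\le n(n+2)R_P(L,W).$$
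Combine these bounds with $\mathbb E\|\Pi_0\boldsymbol\varepsilon\|_2^2=1$, divide by $n$, and take the infimum over $W$. ∎
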